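# Exact oracle complexity of smooth stochastic optimization over compact sets with lower curvature toward a minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lan, Li and Xu bounded the cost of projected gradient methods in terms of an upper curvature $L$, a lower curvature $l$ and the diameter $D$ of the feasible set. Their proofs use the lower curvature only between a point and one fixed minimizer. Under that weaker hypothesis, we determine up to absolute constants the number of oracle calls needed to find an $\epsilon$-stationary point. The answer is tight jointly in $L$, $l$, $D$, $\epsilon$, the noise level $\sigma$ and the Lipschitz constant $\mathcal L$ of the sample gradients. It concerns randomized algorithms that know these parameters, takes the worst case over the dimension and the feasible set, and holds whenever $\epsilon$ is at most a small constant times $LD$. For $\mathcal L=L$ and $\epsilon\le\sigma\le\mathcal LD$, it is
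$$\Theta\Big(\frac{(\mathcal LD)^{2/3}\sigma^{4/3}}{\epsilon^2}+\frac{\mathcal L\,l\,D^2\sigma}{\epsilon^3}\Big).$$
In this regime the $\epsilon^{-3}$ term of their variance-reduced method is therefore optimal, while its $\epsilon^{-2}$ term can be improved. The standard $\epsilon^{-3}$ hard instance does not fit into a set of fixed diameter. Our main construction is a chain that does, and all of its sample functions are smooth.

## 1 Introduction

Constrained nonconvex problems with sampled gradients are common in statistical learning and imaging. We study
$$f^*=\min_{x\in X}f(x),\tag{1.1}$$
where $X$ is a compact convex subset of a Euclidean space, of diameter at most $D$, and
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad x,y\in X.\tag{1.2}$$

Lan, Li and Xu [11] analyze (1.1) when $f+\frac l2\|\cdot\|^2$ is convex, that is, when $f$ is $l$-weakly convex. They treat the projected gradient method (PG), its stochastic version (SPG) and a variance-reduced version (VR-SPG). Each of their bounds has a part that survives at $l=0$ and a part proportional to $l$. For example, PG needs $O(LD/\epsilon+LlD^2/\epsilon^2)$ gradients.

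Their proofs apply weak convexity only to an iterate and a fixed minimizer $x^*$. The bounds therefore hold as soon as
$$f(x)+\langle\nabla f(x),x^*-x\rangle-f^*\le\tfrac l2\|x-x^*\|^2,\qquad x\in X.\tag{1.3}$$
We call $l$ in (1.3) the *radial lower curvature*. The case $l=0$ is star-convexity; see [6, 9] for related classes.

Faster methods are known when the curvature bound holds between all pairs of points. Examples are the proximal method of [10] for weakly convex problems and the method of [5] for stochastic convex problems. Both solve regularized subproblems, and (1.3) says nothing about the minimizers of those subproblems.

For star-convex functions, accelerated rates in function value appear in [6, 18], and with constraints in [12]. Lower bounds in function value appear in [6, 16]. Jin [8] used a two-phase idea of Nesterov [13] to obtain stationarity bounds of order $\epsilon^{-2/3}$ (up to logarithms) with exact gradients and $\epsilon^{-8/3}$ with noisy ones. These two bounds do not involve $l$ or the smoothness of the samples.

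For smooth samples, the benchmark is the $\Omega(\epsilon^{-3})$ bound of Arjevani et al. [1], which [11] cites in support of VR-SPG. That bound assumes mean-squared smoothness. Peng, Tang and Jia [15] proved a finite-sum analogue with individually smooth components. Both results fix the initial gap in function value and leave the diameter free.

The distinction matters. In the hard instance of [1], the mean objective has curvature only $\Theta(\mathcal L\epsilon/\sigma)$. On a set of diameter $D$, SPG solves every such problem with $O((\sigma^2+\mathcal L^2D^2)/\epsilon^2)$ calls. An $\epsilon^{-3}$ bound for (1.1) thus needs a different kind of instance. We ask how far the bounds of [11] can be improved, by any algorithm, under the hypotheses their proofs use.

### 1.1 Contributions and organization

We assume $f=\mathbb E\,\mathcal F(\cdot,\xi)$, and that $\mathcal G=\nabla\mathcal F$ is unbiased for $\nabla f$ and satisfies
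$$\mathbb E\|\mathcal G(x,\xi)-\nabla f(x)\|^2\le\sigma^2,\qquad \mathbb E\|\mathcal G(x,\xi)-\mathcal G(y,\xi)\|^2\le\mathcal L^2\|x-y\|^2\tag{1.4}$$
on $X$. Throughout, $0\le l\le L\le\mathcal L$ and $\sigma\ge0$. We allow $\mathcal L=\infty$, which removes the second condition. Define
$$s=\min\Big\{1+\frac\sigma\epsilon,\frac{\mathcal LD}\epsilon\Big\},\qquad \Lambda=\min\Big\{L,\frac{\mathcal L}s\Big\},\qquad 
\mathcal N=\frac{\sigma^2}{\epsilon^2}+s^2\Big[\Big(\frac{\Lambda D}\epsilon\Big)^{2/3}+\frac{\Lambda lD^2}{\epsilon^2}\Big].\tag{1.5}$$

Firstly, we prove that under (1.2)–(1.4) the minimax number of oracle calls is $\Theta(\mathcal N)$ whenever $\epsilon\le c_0LD$, for an absolute constant $c_0$. The worst case ranges over all dimensions and all feasible sets. Four special cases follow.

| Regime | Upper bound in [11] | Exact complexity |
|---|---|---|
| $\sigma=0$ | $\frac{LD}{\epsilon}+\frac{LlD^2}{\epsilon^2}$ | $\big(\frac{LD}{\epsilon}\big)^{2/3}+\frac{LlD^2}{\epsilon^2}$ |
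| $\mathcal L=\infty$, $\sigma\ge\epsilon$ | $\frac{LD\sigma^2}{\epsilon^3}+\frac{LlD^2\sigma^2}{\epsilon^4}$ | $\frac{(LD)^{2/3}\sigma^2}{\epsilon^{8/3}}+\frac{LlD^2\sigma^2}{\epsilon^4}$ |
| $\mathcal L=L$, $\epsilon\le\sigma\le\mathcal LD$ | $\frac{\sigma^2}{\epsilon^2}\log\frac\sigma\epsilon+\frac{\mathcal LD\sigma}{\epsilon^2}+\frac{\mathcal LlD^2\sigma}{\epsilon^3}$ | $\frac{(\mathcal LD)^{2/3}\sigma^{4/3}}{\epsilon^2}+\frac{\mathcal LlD^2\sigma}{\epsilon^3}$ |
| $\sigma\ge\mathcal LD$ | as in the previous row | $\frac{\sigma^2}{\epsilon^2}+\frac{\mathcal L^2lD^3}{\epsilon^3}$ |

In the first three rows, the terms of [11] that contain $l$ cannot be improved. In the last row, the coefficient of $\epsilon^{-3}$ stops growing with $\sigma$. At $l=0$ the first two rows return the exponents of [8]; our focus is on positive $l$ and finite $\mathcal L$.

Secondly, our lower bounds hold even if the algorithm sees sample function values, may reuse samples, and is promised that
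$$\|\mathcal G(x,\xi)-\nabla f(x)\|\le\sigma,\qquad \|\mathcal G(x,\xi)-\mathcal G(y,\xi)\|\le\mathcal L\|x-y\|\qquad\text{for every }\xi.\tag{1.6}$$
This covers the almost sure smoothness assumed for the auto-conditioned methods of [11]. The main tool is a *folded chain*. It reuses a small number of registers many times, under the control of a clock variable in a simplex.

Thirdly, we determine the complexity of the weakly convex class of [11] itself when $\epsilon\le l\min\{c_0D,\sigma/\mathcal L\}$. It is $\Theta(\sigma^2/\epsilon^2+\mathcal LlD^2\min\{\sigma,\mathcal LD\}/\epsilon^3)$.

Section 2 proves the upper bound. Section 3 builds the folded chain, and Section 4 derives the lower bounds. Appendix A treats closed convex sets for which only $\|x_0-x^*\|$ is bounded.

### 1.2 Notation

Norms are Euclidean, and $C,c$ denote positive absolute constants that may change between lines. We write $\Pi_X$ for the projection onto $X$ and $N_X$ for its normal cone. Set
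$$x^+=\Pi_X(x-\nabla f(x)/\gamma),\qquad P_\gamma(x)=\gamma(x-x^+),\qquad \operatorname{res}(x)=\operatorname{dist}(-\nabla f(x),N_X(x)).$$
Nonexpansiveness of $\Pi_X$ and the optimality condition for $x^+$ give
$$\|P_\gamma(x)\|\le\operatorname{res}(x),\qquad \operatorname{res}(x^+)\le(1+L/\gamma)\|P_\gamma(x)\|.\tag{1.7}$$
Fix any $\gamma\ge L$. A random point $\hat x\in X$ is *$\epsilon$-stationary* if $\mathbb E\|P_\gamma(\hat x)\|^2\le\epsilon^2$. None of our constants depends on $\gamma$.

An algorithm may be randomized, and it knows $X$ and all the parameters. The samples $\xi_1,\xi_2,\dots$ are i.i.d. In one *call*, the algorithm picks $x\in X$ and an index $i$, and receives $\mathcal F(x,\xi_i)$ and $\mathcal G(x,\xi_i)$. Its cost is the maximum number of calls it makes.

We abbreviate
$$K=\frac{LD}\epsilon,\quad \mathcal K=\frac{\mathcal LD}\epsilon,\quad K_l=\frac{lD}\epsilon,\quad K_\Lambda=\frac{\Lambda D}\epsilon,\quad \varrho=\frac\sigma\epsilon,$$
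so that $\mathcal N=\varrho^2+s^2(K_\Lambda^{2/3}+K_\Lambda K_l)$. If $K\ge1$, the definitions imply
$$s\ge1,\qquad 1\le K_\Lambda\le K\le sK_\Lambda\le\mathcal K,\qquad K_\Lambda=1\ \text{ whenever } s<1+\varrho.\tag{1.8}$$

## 2 An optimal two-phase projected gradient method

The method first reduces the function value (Subsection 2.1) and then the gradient (Subsection 2.2), as in [8, 13]. Both phases adapt known techniques. We give proofs because we need constraints, the parameter $l$, and no logarithmic losses.

### 2.1 Reducing the function value

We use the continuized acceleration of Even et al. [3], which Wang and Wibisono [18] extended beyond convexity. The form below keeps every query feasible.

> **Algorithm 1.** Input: $x_0\in X$ and an integer $k\ge3$. Let $\beta=5L+\sigma k^{3/2}/D$.
>
> 1. Set $z_2=\Pi_X(x_0-\mathcal G(x_0,\xi)/L)$. Draw a Poisson process of rate one on $(2,k]$. If it has more than $3k$ points, return $z_2$.
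> 2. Keep $z_t$ constant between the points of the process, and let $x_t=t^{-2}\big(2tz_t+\int_2^t(2r-2)z_r\,dr\big)$.
> 3. At each point $t$ of the process, let $(x,z)$ be the left limit of $(x_t,z_t)$. Draw a fresh sample and set $z_t=\Pi_X(z-2t\,\mathcal G(x,\xi)/\beta)$.
> 4. Return $x_k$.

The weights in step 2 are nonnegative and sum to one, so $x_t\in X$.

**Lemma 1.** *Under (1.2)–(1.4), Algorithm 1 makes at most $3k+1$ calls, and its output $\bar x$ satisfies*
$$\mathbb Ef(\bar x)-f^*\le C\Big(\frac{LD^2}{k^2}+\frac{\sigma D}{\sqrt k}+lD^2\Big).\tag{2.1}$$

*Proof.* The first projection gives $\langle\mathcal G(x_0,\xi),z_2-x^*\rangle\le LD^2/2$. By (1.2), $f(z_2)-f^*\le\langle\nabla f(x_0),z_2-x^*\rangle+LD^2$. Hence
$$\Delta_0:=\mathbb Ef(z_2)-f^*\le\tfrac32LD^2+\sigma D.$$

Ignore the cap of $3k$ points for now, and let $\Phi_t=t^2(f(x_t)-f^*)+\frac\beta2\|z_t-x^*\|^2$. Between jumps $\dot x=\frac2t(z-x)$, so (1.3) gives
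$$\dot\Phi_t\le2t\langle\nabla f(x),z-x^*\rangle+tlD^2.$$
At a jump, $z$ moves by some vector $d$ and $x$ moves by $2d/t$. Write $G=\mathcal G(x,\xi)$. By (1.2) and the three-point inequality for the projection, $\Phi$ increases by at most
$$2t\langle\nabla f(x),d\rangle+2L\|d\|^2-2t\langle G,z+d-x^*\rangle-\tfrac\beta2\|d\|^2
\le-2t\langle G,z-x^*\rangle+\frac{2t^2\|G-\nabla f(x)\|^2}{\beta-4L}.$$
Jumps have rate one, so $\mathbb E(\Phi_k-\Phi_2)$ is the expected time integral of the drift plus the mean jump. The inner products cancel, and
$$k^2\,\mathbb E[f(x_k)-f^*]\le4\Delta_0+\frac{\beta D^2}2+\frac{k^2lD^2}2+\frac{2k^3\sigma^2}{3(\beta-4L)}.$$
This is a bound of the form (2.1). The cap is exceeded with probability at most $e^{-k}$, independently of $z_2$. It therefore adds at most $e^{-k}\Delta_0$ to the expected gap. ∎

### 2.2 Reducing the gradient

The second phase uses the recursive gradient estimator of [4, 14]. Each epoch starts from an *anchor estimate* of the gradient at the current point $x$, with mean squared error at most $\epsilon^2/44$.

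If $s=1+\varrho$, a minibatch of size $O(s^2)$ provides the anchor. Otherwise $s=\mathcal K$. In that case we estimate $\nabla f(x_0)$ once, using $O(1+\varrho^2)$ calls. To this estimate we add a fresh average of $O(s^2)$ differences $\mathcal G(x,\xi)-\mathcal G(x_0,\xi)$, each of variance at most $\mathcal L^2D^2$.

> **Algorithm 2.** Let $k=\lceil\varrho^2+s^2K_\Lambda^{2/3}\rceil+2$, and let $\Delta$ be the right side of (2.1). Put $k'=\lceil80L\Delta/\epsilon^2\rceil$ and $n_0=\lceil L/\Lambda\rceil$. If $n_0\ge2$, put $n_1=\lceil n_0\mathcal L^2/L^2\rceil$.
>
> 1. Let $y_0$ be the output of Algorithm 1.
> 2. For $t=1,\dots,k'$: if $n_0$ divides $t-1$, let $G_t$ be an anchor estimate at $y_{t-1}$. Otherwise, let $G_t$ be $G_{t-1}$ plus the average of $n_1$ fresh differences $\mathcal G(y_{t-1},\xi)-\mathcal G(y_{t-2},\xi)$. Set $y_t=\Pi_X(y_{t-1}-G_t/(2L))$.
> 3. Return a uniformly random one of $y_1,\dots,y_{k'}$.

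**Theorem 1.** *Assume (1.2)–(1.4) and $0<\epsilon\le LD$. Algorithm 2 makes $O(\mathcal N)$ calls, and its output satisfies $\mathbb E\operatorname{res}(\hat x)^2\le\epsilon^2$. In particular, $\hat x$ is $\epsilon$-stationary.*

*Proof.* Let $d_t=y_t-y_{t-1}$ and $e_t=G_t-\nabla f(y_{t-1})$. The inclusion $-G_t-2Ld_t\in N_X(y_t)$, together with (1.2) and Young's inequality, gives
$$f(y_t)\le f(y_{t-1})-L\|d_t\|^2+\frac{\|e_t\|^2}{2L},\qquad \operatorname{res}(y_t)\le3L\|d_t\|+\|e_t\|.$$
Inside an epoch, $e_t-e_{t-1}$ has conditional mean zero and conditional second moment at most $\mathcal L^2\|d_{t-1}\|^2/n_1$. With $U=L^2\sum_t\mathbb E\|d_t\|^2$, it follows that
$$\sum_t\mathbb E\|e_t\|^2\le k'\epsilon^2/44+U.$$
Summing the descent inequality now gives $U\le2L\Delta+k'\epsilon^2/44$. Therefore
$$\sum_t\mathbb E\operatorname{res}(y_t)^2\le18U+2(k'\epsilon^2/44+U)\le40L\Delta+k'\epsilon^2/2\le k'\epsilon^2.$$

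We next count calls. If $n_0\ge2$, then $\mathcal L=s\Lambda$ and $n_1\le4s^2\Lambda/L$. The whole algorithm thus makes
$$O\big(k+s^2(1+k'\Lambda/L)\big)=O\big(k+s^2+s^2K_\Lambda\Delta/(\epsilon D)\big)$$
calls. By (2.1), $\Delta/(\epsilon D)\le C(K/k^2+\varrho/\sqrt k+K_l)$.

Since $K\le sK_\Lambda$, we have $K/k^2\le K_\Lambda^{-1/3}$. We also have $\varrho/\sqrt k\le K_\Lambda^{-1/3}$. Indeed, if $s=1+\varrho$ this follows from $k\ge s^2K_\Lambda^{2/3}$, and otherwise it follows from $K_\Lambda=1$ and $k\ge\varrho^2$. The total is $O(\mathcal N)$. ∎

## 3 A folded chain with smooth samples

The chains of [1, 2] force an algorithm to find $T$ hidden directions in sequence. Each direction stays in the iterate once it is found, so the domain must have diameter of order $\sqrt T$.

Here we split the chain into $M$ stages of $J$ links and keep room for only two stages. This gives diameter $O(\sqrt J)$ and curvature $O(M)$. The difficulty is to free that room without creating stationary points.

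Long paths have been placed in bounded domains before, in lower bounds for fixed points and local minimization [7, 17]. Our construction must also leave the next hidden direction almost invisible to a smooth stochastic oracle.

### 3.1 The construction

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'>0$ on $(0,1)$. Write $\chi_{a,b}(t)=\chi(\frac{t-a}{b-a})$, and set
$$\Psi=\chi_{1/2,\,3/4},\qquad\omega=\chi_{0.1,\,0.2},\qquad\nu=\chi_{0.2,\,0.3},\qquad\Gamma=\chi_{0.98,\,0.98+\theta}.$$
Here $\theta\in(0,0.01]$ is so small that $\Gamma'\ge300$ wherever $\Gamma\in[1/3,2/3]$.

Let $J\ge2$, $M\ge1$ and $m\ge1$ be integers, and let $T=JM$.

**Links.** Link $n\in\{1,\dots,T\}$ belongs to stage $i(n)=\lceil n/J\rceil$. It has a variable $y_n\in\mathbb R^m$ and a hidden unit vector $u_n\in\mathbb R^m$. Put
$$t_n=\langle u_n,y_n\rangle,\qquad\psi_n=\Psi(t_n),\qquad\bar\psi_i=\frac1J\sum_{n:\,i(n)=i}\psi_n\quad(1\le i\le M).$$
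We add a dummy link $0$ in stage $i(0)=0$, with $t_0=\psi_0=1$.

**Registers.** A *register* is a residue class of $\{1,\dots,T\}$ modulo $2J$. Let $Y$ be the set of all $y=(y_n)$ such that $\sum_n\|y_n\|^2\le1$ over each register. Two links in one register lie in stages at least two apart.

**Clock.** The clock is a probability vector $\lambda=(\lambda_0,\dots,\lambda_M)$, and entries outside this range are taken to be zero. Define
$$p=\sum_i(1+i)\lambda_i,\qquad a_i=\lambda_{i-1}+\lambda_i+\lambda_{i+1},\qquad q=\sum_i\lambda_ia_i.$$
Thus $q=1$ exactly when $\lambda$ is supported on at most two consecutive stages.

**Domain and objective.** The set
$$Z=\big\{z=(\sqrt J\,\lambda,\ \sqrt J\,p/M,\ y):\ \lambda\text{ a clock},\ y\in Y\big\}$$
is compact and convex, with squared diameter at most $2J+J+8J=11J$. We extend functions to the ambient space by treating $\lambda$, $p$ and $y$ as independent variables. Gradients are taken with respect to $z$.

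Write $\omega_n=\omega(\lambda_{i(n)})$, and define
$$\kappa=\Gamma\Big(q-\sum_{i=1}^M\nu(\lambda_i)(1-\bar\psi_i)\Big),\qquad 
w=\sum_{n=1}^T\omega_{n-1}\omega_n\big[\psi_{n-1}(1+t_n)+\psi_n(1+t_{n-1})\big],$$
$$h=AJ\,p\,(1-2\kappa)-w.\tag{3.1}$$
The absolute constant $A$ is chosen in Proposition 1. The first term of $h$ pushes the clock forward when it rests on solved stages, and backward otherwise. The term $w$ makes each solved link pull its neighbors toward their solutions.

**Samples.** Let $\tau\ge1$ and $u\in\{\pm m^{-1/2}\}^m$. A *$\tau$-copy* of $u$ is a random vector $\zeta\in\{\pm\tau m^{-1/2}\}^m$ with independent coordinates, each having the sign of the matching coordinate of $u$ with probability $(1+1/\tau)/2$. Then $\mathbb E\zeta=u$ and $\|\zeta\|=\tau$, and a $1$-copy equals $u$.

From now on $u_n\in\{\pm m^{-1/2}\}^m$. A sample $\zeta=(\zeta_n)$ consists of independent $\tau$-copies of the vectors $u_n$. Put
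$$\pi_j=(4t_j-1)_+^3,\qquad\Theta_n=1-\chi\Big(\sum_{j\ge n}\pi_j\Big),\qquad W_n=\omega_{n-1}\omega_n\psi_{n-1}\Theta_n,$$
$$h(z,\zeta)=h(z)-\sum_{n=1}^TW_n\,\langle\zeta_n-u_n,y_n\rangle.\tag{3.2}$$
Clearly $\mathbb Eh(z,\zeta)=h(z)$. The cutoff $\Theta_n$ is adapted from [1]. Hiding a signal densely, with a weak bias, is also the approach taken for finite sums in [15].

Call a $C^2$ function $g$ *$r$-tame* if $|g|+r\|\nabla g\|+r^2\|\nabla^2g\|\le C$ on $Z$. Tameness is preserved by sums and products of boundedly many functions, and by composition with a fixed smooth function.

**Lemma 2.** *The functions $w/J$ and $h/T$ are $\sqrt J$-tame. For every $\zeta$, the function $(h(\cdot,\zeta)-h)/\tau$ is $1$-tame.*

*Proof.* Direct differentiation shows that $p/M$, $q$, $\lambda_i$ and $\bar\psi_i$ are $\sqrt J$-tame. At any point of $Z$, at most four stages have $\lambda_i>0.2$. For the others, $\nu(\lambda_i)$ vanishes together with its derivatives. Hence $\kappa$ is $\sqrt J$-tame.

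Group the terms of $w$ by the pair $(i(n-1),i(n))$. In each group, the sum of the brackets divided by $J$ is $\sqrt J$-tame, because there are at most $J$ brackets and each $t_n$ occurs in at most two. At most nine stages have $\lambda_i>0.1$, so at most 18 groups contribute at any point. This proves the first claim.

Where $\sum_{j\ge n}\pi_j<1$, this sum has gradient norm at most $12$ and Hessian norm at most $96$. Elsewhere $\Theta_n$ vanishes together with its first two derivatives. So $\Theta_n$ and $W_n$ are $1$-tame, as is $\langle\zeta_n-u_n,y_n\rangle/\tau$.

Finally, $W_n$ and its first two derivatives vanish unless $t_{n-1}>1/2$ and $t_j<1/2$ for all $j\ge n$. At any point this holds for at most one $n$. ∎

### 3.2 Absence of stationary points

**Proposition 1.** *If $A$ is a large enough absolute constant, then $\operatorname{dist}(-\nabla h(z),N_Z(z))\ge1/16$ at every $z\in Z$ with $t_T\le1/2$.*

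*Proof.* It suffices to find a nonzero feasible direction $d$ with $\langle\nabla h,d\rangle\le-\|d\|/16$.

Call stage $i$ *heavy* if $\lambda_i>0.1$ and *active* if $\lambda_i>0.2$. A link is active if its stage is. Note that
$$1-q=\sum_{|i-j|\ge2}\lambda_i\lambda_j,\tag{3.3}$$
where the sum is over ordered pairs. If $q\ge0.98$, then (3.3) shows that any two heavy stages are adjacent. Also $q\le3\max_i\lambda_i$, so some stage has $\lambda_i>0.3$. The active links then form a nonempty interval.

*Case 1: $q\ge0.98$, and two adjacent active links $n,n'$ satisfy $\psi_n\ge1/2$ and $\psi_{n'}<1$.*

Then $n'\ge1$ and $t_{n'}<3/4$. Let $d$ move $y_{n'}$ to $u_{n'}$ and move the other variables of its register to zero. This direction is feasible, and $\|d\|\le2$.

The other links of the register lie in stages that are not heavy. So, for the current $\lambda$, the function $h$ does not depend on them. Every term of $h$ is nonincreasing in $t_{n'}$, and one of them equals $-\psi_n(1+t_{n'})$. Thus $\langle\nabla h,d\rangle\le-\frac12(1-t_{n'})\le-\frac18$, as required.

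In the remaining cases we move only the clock. We will find a feasible clock direction $\eta$, a difference of two probability vectors, such that
$$\partial_\eta[p(1-2\kappa)]\le-1/3.\tag{3.4}$$
Here $p$ varies with $\lambda$. The corresponding direction $d$ in $Z$ has $\|d\|\le\sqrt{3J}$. By Lemma 2, $|\langle\nabla w,d\rangle|\le CJ$, with $C$ independent of $A$. For large $A$, (3.4) then gives $\langle\nabla h,d\rangle\le-J\le-\|d\|/16$.

Let $e_0,\dots,e_M$ be the vertices of the simplex. We use two basic moves.

- If $\lambda\ne e_0$, the *backward move* is $\eta=e_{i-1}-e_i$, where $i$ is the largest index in the support of $\lambda$. It has $\partial_\eta p=-1$ and $\partial_\eta q=2\lambda_{i-2}\ge0$.
- If $\lambda\ne e_M$, the *forward move* is $\eta=e_{i+1}-e_i$, where $i$ is the smallest index in the support. It has $\partial_\eta p=1$ and $\partial_\eta q=2\lambda_{i+2}\ge0$.

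*Case 2: either $q<0.98$, or $q\ge0.98$ and $\psi_n<1/2$ for all active links.*

In both situations the argument of $\Gamma$ is below $0.98$. In the second, this follows by considering a stage with $\lambda_i>0.3$. So $\kappa$ vanishes near $z$. Moreover $\lambda\ne e_0$, since $q(e_0)=1$ and $\psi_0=1$. The backward move gives (3.4).

*Case 3: neither Case 1 nor Case 2 holds.*

Now $q\ge0.98$, and some active link has $\psi_n\ge1/2$. Since Case 1 fails, the value $\psi=1$ spreads from neighbor to neighbor and reaches every active link. Here we use $J\ge2$: the interval of active links is a singleton only if it is $\{0\}$.

Consequently $\sum_i\nu(\lambda_i)(1-\bar\psi_i)$ and its derivatives in $\lambda$ vanish at $z$. Hence $\kappa=\Gamma(q)$ and
$$\partial_\eta[p(1-2\kappa)]=(1-2\kappa)\,\partial_\eta p-2p\,\Gamma'(q)\,\partial_\eta q.\tag{3.5}$$
Since $\psi_T=0$, stage $M$ is not active, so $\lambda\ne e_M$. If $\kappa\ge2/3$, the forward move gives (3.4). If $\kappa\le1/3$, then $q<1$ and so $\lambda\ne e_0$, and the backward move gives (3.4).

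Suppose finally that $1/3<\kappa<2/3$. Then $q\le0.99$ and $\Gamma'(q)\ge300$. Some $a_i$ is at least $0.98$, so the heavy stages have total mass at least $0.78$. They are pairwise adjacent, so (3.3) gives
$$1-q\ge2\sum_{i\text{ heavy}}\lambda_i(1-a_i).$$
Some heavy stage $j$ therefore has $1-a_j\le\frac23(1-q)$. For $\eta=e_j-\lambda$ we obtain
$$\partial_\eta q=2(a_j-q)\ge\tfrac23(1-q)\ge\tfrac1{150}.$$
Also $|\partial_\eta p|=|1+j-p|\le10p$, because $p\ge0.1(1+j)$. The right side of (3.5) is at most $\frac{10}3p-4p\le-\frac23$. This proves (3.4). ∎

### 3.3 What the samples reveal

Let $h_n(z,\zeta)$ be the expression obtained from (3.2) by setting $\psi_j$ and $\pi_j$ to zero for all $j\ge n$.

**Lemma 3.** *The function $h_n$ depends on the hidden vectors and the sample only through $u_1,\dots,u_{n-1}$ and $\zeta_1,\dots,\zeta_n$. If $t_j<1/4$ at $z$ for all $j\ge n$, then $h(\cdot,\zeta)=h_n(\cdot,\zeta)$ near $z$.*

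*Proof.* After the substitution, $\Theta_n=1$ and $W_j=0$ for $j>n$. The only remaining terms that contain some $u_j$ with $j\ge n$ add up to
$$-\omega_{n-1}\omega_n\psi_{n-1}\big(t_n+\langle\zeta_n-u_n,y_n\rangle\big)=-\omega_{n-1}\omega_n\psi_{n-1}\langle\zeta_n,y_n\rangle.$$
The second claim holds because $\psi_j$ and $\pi_j$ vanish when $t_j<1/4$. ∎

**Lemma 4.** *Let $u$ be uniform on $\{\pm m^{-1/2}\}^m$, and let $0\le k\le\tau^2/400$. Suppose that $y$, with $\|y\|\le1$, is computed from $k$ conditionally independent $\tau$-copies of $u$ and from independent randomness. Then $\mathbb P(\langle u,y\rangle\ge1/4)\le2e^{-cm}$.*

*Proof.* Given the copies, the coordinates of $u$ are independent. Write their conditional means as $\mu_a/\sqrt m$. If $k=0$, then $\mu_a=0$. Otherwise $\tau\ge20$, and $\mu_a=\tanh(\vartheta S_a)$, where $S_a$ is the sum of the $k$ observed signs and $\vartheta=\operatorname{artanh}(1/\tau)\le1.1/\tau$. Hence
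$$\mathbb E\mu_a^2\le\vartheta^2(k+k^2/\tau^2)<1/256.$$
The $\mu_a$ are i.i.d. and bounded by one. By Hoeffding's inequality, the conditional mean $\bar u$ has norm at most $1/8$ except with probability $e^{-cm}$. A second, conditional application gives $\mathbb P(\langle u-\bar u,y\rangle\ge1/8)\le e^{-m/128}$. ∎

## 4 Lower complexity bounds

The function $h$ need not have small radial lower curvature. In Subsection 4.1 we repair this by adding a second variable, whose optimal value is hard to find, and flattening the objective near that value. Subsection 4.2 chooses the parameters.

### 4.1 Enforcing the radial curvature condition

**Proposition 2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $J\ge2$ and $M\ge1$ be integers, $T=JM$, $\tau\ge1$ and $R>0$. Put $L_0=C_1(M+T/R^2)$ and $l_0=C_1T/R^2$. Then there exist a compact convex set $X$ of diameter at most $(4R^2+11J)^{1/2}$, a point $x_0\in X$, and a random instance on $X$ such that:*

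*(a) Conditions (1.2) and (1.3) hold with constants $L_0$ and $l_0$, and $\|x_0-x^*\|=R$.*

*(b) Every noise field $\mathcal G(\cdot,\xi)-\nabla f$ is bounded by $C_1\tau$ and is $C_1\tau$-Lipschitz on $X$. It is zero if $\tau=1$.*

*(c) If an algorithm makes $N<T\tau^2/400$ calls, then with probability at least $1/2$ its output satisfies $\|P_\gamma(\hat x)\|\ge1/32$ for all $\gamma\ge L_0$.*

*If $T^3\le R^2$, the same conclusions hold with $l_0=0$.*

*Proof.* All hidden vectors below are independent and uniform on $\{\pm m^{-1/2}\}^m$.

*Step 1: the auxiliary function.* We choose a nonnegative function $Q_0$ that vanishes at a unit vector. For the general statement we take a hidden well, in the spirit of [2]:

(i) $Q_0(v)=\chi(4\|v-u_0\|^2)$, without noise.

For the statement with $l_0=0$ we take one of two convex functions.

(ii) If $\tau>1$, let $Q_0(v)=2\|v-u_0\|^2$. Its sample version is $2\|v\|^2-4\langle\zeta_0,v\rangle+2$, where $\zeta_0$ is an independent $\tau\sqrt T$-copy of $u_0$.

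(iii) If $\tau=1$, let $v=(v_1,\dots,v_T)$ with $v_j\in\mathbb R^m$. Put $\alpha_0=1$ and $\alpha_j=\sqrt T\langle u_j',v_j\rangle$, with new hidden vectors $u'_j$. Take, without noise,
$$Q_0(v)=16T\sum_{j=1}^T\Big(\alpha_{j-1}-\alpha_j-\frac1{2T}\Big)_+^2.$$
This is Nesterov's chain with a dead zone, as in [19]. It vanishes at $v_j=u_j'/\sqrt T$, and its gradient is $128T^2$-Lipschitz.

In (i) and (ii), $Q_0\ge1$ whenever $\langle u_0,v\rangle<1/4$. In (iii), the Cauchy–Schwarz inequality gives $Q_0\ge1$ whenever $\alpha_T\le1/4$.

*Step 2: the instance.* By Lemma 2, we can take $\delta=CT\ge1$ such that
$$|h(z)|\le\delta,\qquad|\langle\nabla h(z),z-z'\rangle|\le\delta\qquad\text{for all }z,z'\in Z.$$
Let $Q(v)=8\delta Q_0(v/R)$, and let $v^*$ be the zero of $Q$ given by Step 1, so that $\|v^*\|=R$. Let $L_Q$ be the global Lipschitz constant of $\nabla Q$. In (i), $L_Q\le CT/R^2$. In (ii) and (iii), $L_Q\le C$, because $T^3\le R^2$.

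Put $X=\{\|v\|\le R\}\times Z$ and $x_0=(0,z_0)$, for a fixed $z_0\in Z$. With $\phi(a)=\int_0^a\chi$, define
$$f(v,z)=\delta\,\phi(a),\qquad a=\frac{Q(v)+h(z)-2\delta}\delta.$$
The sample function $\mathcal F$ is $f$ plus the noise $h(z,\zeta)-h(z)$. In case (ii) we also add the noise $-32\delta\langle\zeta_0-u_0,v\rangle/R$ of $Q$.

Near any point of $X$ with $Q>4\delta$ we have $a>1$. There $f$ equals $Q+h$ up to a fixed additive constant.

*Step 3: proof of (a) and (b).* We have $f\ge0$, and $f$ vanishes at $x^*=(v^*,z_0)$. Also $\nabla f=\chi(a)(\nabla Q,\nabla h)$ and $\phi(a)\le a\chi(a)$. Therefore
$$f(x)-\langle\nabla f(x),x-x^*\rangle\le\chi(a)\Big[\big(Q-\langle\nabla Q,v-v^*\rangle\big)+\big(h-\langle\nabla h,z-z_0\rangle-2\delta\big)\Big].$$
The second parenthesis is nonpositive. The first is at most $\frac12L_Q\|v-v^*\|^2$, and it is nonpositive when $Q$ is convex. This proves (1.3).

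Since $Q\ge0$ on the whole space, $\|\nabla Q\|^2\le2L_QQ$. Where $\chi'(a)\ne0$ we have $Q\le4\delta$. Lemma 2 gives $\|\nabla h\|^2\le CMT$ and $\|\nabla^2h\|\le CM$. Differentiating $\nabla f$ along segments in $X$ shows that its Lipschitz constant is at most
$$L_Q+CM+C(L_Q\delta+MT)/\delta\le C(L_Q+M).$$
This proves (a), and we may take $L_0\ge\max\{1,L_Q\}$. Part (b) follows from Lemma 2. The extra noise in (ii) has a constant gradient, of norm at most $C\tau T^{3/2}/R\le C\tau$.

*Step 4: the algorithm makes slow progress.* Treat the output as query number $N+1$. Let $B=\lceil\tau^2/400\rceil$, and assign query $j$ to round $n=\lceil j/B\rceil$. Since $N+1\le TB$, we have $n\le T$. In case (iii), $B=1$.

Run the algorithm against a surrogate oracle, with the same hidden vectors, samples and internal randomness. The surrogate answers query $j$ from the function
$$8\delta\tilde Q_j(v/R)+h_n(z,\zeta),$$
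plus the additive constant of Step 2. Here $\tilde Q_j$ is the constant $1$ in (i), the sample version of $Q_0$ in (ii), and the first $j$ terms of $Q_0$ in (iii).

Call query $j$ *good* if $t_{n'}<1/4$ for all $n'\ge n$ and, in addition:

- in (i) and (ii), $\langle u_0,v/R\rangle<1/4$;
- in (iii), $|\alpha_{j'}(v/R)|<1/(4T)$ for all $j'\ge j$.

At a good query, $Q\ge8\delta$ by Step 1. By Lemma 3 and Step 2, the true and surrogate answers then agree.

Consider query $j$ in the surrogate run. It is independent of $u_{n'}$ for $n'>n$, and it depends on $u_n$ only through at most $B-1\le\tau^2/400$ copies. The sample indices are chosen adaptively, but copies not yet read remain conditionally i.i.d. given $u_n$. So Lemma 4 applies.

Lemma 4 applies to $u_0$ as well. No copy of $u_0$ is read in (i), and at most $N\le(\tau\sqrt T)^2/400$ copies are read in (ii). In (iii), query $j$ is independent of $u'_{j'}$ for $j'\ge j$. Hoeffding's inequality then bounds the probability of each violated condition by $2e^{-m/(32T^3)}$.

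Choose $m$ large in terms of $T$ and $\tau$. By a union bound, all surrogate queries are good with probability at least $1/2$. On that event the two runs coincide, by induction on $j$. The true output then satisfies $Q\ge8\delta$ and $t_T<1/4$.

*Step 5: such an output is not stationary.* Suppose that $\|P_\gamma(\hat x)\|<1/32$ for some $\gamma\ge L_0$. Then $\|\hat x^+-\hat x\|<1/(32\gamma)$, so $t_T\le1/2$ at $\hat x^+$.

The function $\sqrt Q$ is Lipschitz with constant $\sqrt{L_Q/2}\le\gamma$. So at $\hat x^+$ we have $\sqrt Q\ge\sqrt{8\delta}-1/32>2\sqrt\delta$, and hence $\nabla_zf=\nabla h$. Since $X$ is a product, Proposition 1 gives $\operatorname{res}(\hat x^+)\ge1/16$. This contradicts (1.7). ∎

### 4.2 The main lower bound

**Theorem 2.** *There are absolute constants $c_0,c>0$ such that the following holds whenever $0<\epsilon\le c_0LD$. Suppose an algorithm returns an $\epsilon$-stationary point on every instance satisfying (1.2), (1.3) and (1.6), in every dimension and on every compact convex set of diameter at most $D$. Then it makes at least $c\,\mathcal N$ calls.*

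*Proof.* Let $N$ be the number of calls. Put $b=1/(1536C_1)$ and $c_0=b/2$, so that $K\ge2/b$. We bound $N$ below by a multiple of each of the three terms of $\mathcal N$.

*The estimation term.* On the ball of radius $D/2$, take $f(x)=\epsilon D\,Q_0(2x/D)$. Here $Q_0$ and its sample version are as in (ii), but $\zeta_0$ is now a $\tau_0$-copy, with $\tau_0=\max\{1,\varrho/16\}$.

This instance is convex, its sample gradients are $16\epsilon/D$-Lipschitz, and its noise is at most $\sigma$. A gradient step of size $1/\gamma$ moves part of the way toward the minimizer and stays feasible. Hence
$$P_\gamma(x)=\nabla f(x)=8\epsilon(2x/D-u_0).$$
If $N\le\tau_0^2/400$ and $m$ is large, Lemma 4 gives $\|P_\gamma(\hat x)\|\ge6\epsilon$ with probability at least $1/2$. Thus $N>\tau_0^2/400$, and
$$N\ge c(1+\varrho^2)\ge cs^2/2.\tag{4.1}$$

*Scaling.* Take an instance from Proposition 2 with $J\le R^2$, and let $r=D/(4R)$. Replace $X$ by $rX$ and $\mathcal F(x,\xi)$ by $64\epsilon r\,\mathcal F(x/r,\xi)$. The diameter becomes at most $D$. Gradients are multiplied by $64\epsilon$, and curvatures by $256\epsilon R/D$.

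By parts (a) and (b), the scaled instance satisfies (1.2) and (1.6) provided that
$$RM+T/R\le3bK,\qquad R\tau\le3b\mathcal K,\qquad \tau=1\ \text{ or }\ \tau\le3b\varrho.\tag{4.2}$$
It satisfies (1.3) if either $l_0=0$ or $T/R\le3bK_l$.

If $N<T\tau^2/400$, part (c) gives $\mathbb E\|P_\gamma(\hat x)\|^2\ge2\epsilon^2$ on average over the instance, and hence for some fixed instance. Under the conditions above we therefore have
$$N\ge T\tau^2/400.\tag{4.3}$$

Choose
$$R=\max\{2,bK_\Lambda\},\qquad\tau=\max\{1,bs\}.$$
By (1.8), $R\le bK$ and $R\tau\le2b\mathcal K$. If $\tau>1$, then $s>2$, so $s\le2\varrho$ and $\tau\le2b\varrho$. The last two conditions in (4.2) thus hold.

*The term containing $l$.* Let $T_0=bRK_l$. If $T_0<2$, then $K_\Lambda K_l\le2/b^2$, and (4.1) gives $N\ge cs^2K_\Lambda K_l$. Otherwise take
$$J=\lfloor\min\{T_0,R^2\}\rfloor\ge2,\qquad M=\lfloor T_0/J\rfloor\ge1.$$
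Then $T_0/2\le T\le T_0$ and $M\le2\max\{1,T_0/R^2\}$. It follows that
$$T/R\le bK_l\le bK,\qquad RM\le2\max\{R,bK_l\}\le2bK.$$
All the conditions hold, and (4.3) gives $N\ge cs^2K_\Lambda K_l$.

*The remaining term.* If $R<3$, then $K_\Lambda\le3/b$, and (4.1) gives $N\ge cs^2K_\Lambda^{2/3}$. Otherwise take $M=1$ and $T=J=\lfloor R^{2/3}\rfloor\ge2$, and use the instance with $l_0=0$. Here $RM+T/R\le2R\le2bK$, so (4.3) gives $N\ge cs^2K_\Lambda^{2/3}$. ∎

Theorems 1 and 2 show that the complexity is $\Theta(\mathcal N)$ under (1.4) and under (1.6) alike. When $l=0$, $\mathcal L=L$ and $\epsilon\le\sigma\le\mathcal LD$, it exceeds the cost $\sigma^2/\epsilon^2$ of estimating one gradient by the factor $(\mathcal LD/\sigma)^{2/3}$. The corresponding factor in the bound for VR-SPG is at least $\mathcal LD/\sigma$.

For positive $l$, folding supplies the extra power of $1/\epsilon$. Fix $\sigma>0$, $\mathcal L<\infty$ and the other parameters, and let $\epsilon\to0$. In the proof above, $R$ and $J$ stay bounded, while $M$ and $\tau$ both grow like $1/\epsilon$. The same instances give the following result.

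**Corollary 1.** *Let $0<l\le L\le\mathcal L<\infty$ and $0<\epsilon\le l\min\{c_0D,\sigma/\mathcal L\}$. Consider $l$-weakly convex objectives satisfying (1.2) on compact convex sets of diameter at most $D$. Under either (1.4) or (1.6), the minimax number of calls is*
$$\Theta\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\mathcal L\,l\,D^2\min\{\sigma,\mathcal LD\}}{\epsilon^3}\Big).$$

*Proof.* An $l$-weakly convex function satisfies (1.3), so Theorem 1 applies. A function with $l$-Lipschitz gradient is $l$-weakly convex, so Theorem 2 applies with $L$ replaced by $l$.

The assumption on $\epsilon$ gives $s\ge\mathcal L/l$, $\varrho\ge1$ and $K_l\ge1$. Thus $\Lambda=\mathcal L/s$ in both applications, and $s=\Theta(\min\{\sigma,\mathcal LD\}/\epsilon)$. Finally $K_\Lambda^{2/3}\le K_\Lambda K_l$, so (1.5) reduces to the stated expression. ∎

## 5 Concluding remarks

We have found the minimax cost of reaching a stationary point under the curvature condition used in the proofs of [11], for all $\epsilon\le c_0LD$. For positive $l$ and small $\epsilon$, PG is optimal on this class with exact gradients, and SPG is optimal when only the variance is bounded. With smooth samples and $0<\sigma\le\mathcal LD$, VR-SPG is optimal for small $\epsilon$, even on the smaller weakly convex class. The terms without $l$ can be improved, exactly as far as (1.5) states.

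Two restrictions remain. Our hard feasible sets are designed for the proof, and we have not proved Theorem 2 for a prescribed set such as a ball or a box. Also, Algorithm 2 uses the problem parameters, whereas the auto-conditioned methods of [11] estimate the curvature as they run.

## Appendix A. Closed convex sets of unrestricted diameter

Remark 1 of [11] raises the question of extending its bounds to composite problems over arbitrary closed convex sets. We treat the case without a composite term.

**Theorem 3.** *Let $X$ range over all closed convex sets. Assume only that $\|x_0-x^*\|\le D$, where $x_0\in X$ is given and $x^*$ is the minimizer in (1.3). For $0<\epsilon\le c_0LD$, the minimax number of calls under (1.2), (1.3) and either (1.4) or (1.6) is $\Theta(\mathcal N)$, where (1.5) is now evaluated with $s=1+\sigma/\epsilon$.*

*Proof.* For the upper bound, run Algorithm 1 on $X\cap\{\|x-x_0\|\le D\}$. This set contains $x^*$ and has diameter at most $2D$. Then run the second phase of Algorithm 2 on $X$, with plain minibatch anchors.

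The accuracy analysis in Theorem 1 does not use boundedness of $X$. Its count of calls needs only $\varrho\le s$, $K\le sK_\Lambda$ and $s^2=O(\mathcal N)$. The first two are immediate. The third is clear if $\varrho\ge1$, and otherwise it follows from $K_\Lambda\ge K/2\ge1$.

For the lower bound, the formula is unchanged when $1+\varrho\le\mathcal K$, and Theorem 2 applies. Otherwise $K_\Lambda=\mathcal K/s<1$. By the first inequality in (4.1), only the term $s^2K_\Lambda K_l$ needs proof. Take
$$R=bK_\Lambda,\qquad\tau=bs>1,\qquad M=1,\qquad T=J=\lfloor bRK_l\rfloor.$$
If $T<2$, that term is $O(s^2)$ and we are done. If $T\ge2$, then (4.2) holds and $T/R\le bK_l$. The scaled instance has $\|x_0-x^*\|=D/4$. The condition $J\le R^2$ served only to bound the diameter and is no longer needed. So (4.3) gives $N\ge cs^2K_\Lambda K_l$. ∎
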